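# A Counting Proof of Optimality for Sequential User-Centric Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Xie (2022) assign $K$ plays to $M$ arms that have random amounts of resource and play-dependent movement costs. Their main result is that one maximum-weight matching yields an optimal action profile. The result needs nonnegative mean rewards, and their argument passes through five lemmas and a special class of matchings. This paper derives it from the inequality $|S\cap\{1,\dots,d\}|\le\min\{|S|,d\}$, applied before expectations are taken. The proof uses no marginal utilities, diminishing returns or rearrangement of matchings. For completeness, we also prove square-root and logarithmic regret bounds for their online algorithm, assuming sub-Gaussian rewards with nonnegative means and confidence parameter $1/T$.

## Introduction

Sequential user-centric selection is a multi-play bandit model due to Chen and Xie (2022). Several plays may share an arm, and an arm with $n$ plays and $D$ units of resource serves $\min\{n,D\}$ of them. Although there are $M^K$ action profiles, their algorithm `OffOptActPrf` finds a best one by matching plays to $K$ numbered copies of each arm. Their online algorithm `OnLinActPrf` calls it once per time slot.

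The obstacle to proving optimality is that a matching may skip copies of an arm, so that its weight differs from the utility of its profile. Earlier proofs remove the gaps and use diminishing returns to show that nothing is lost. The next example shows that a matching with gaps already has a meaning of its own.

**Example 1** *Regard copy $j$ of an arm as a ticket that is honored when the arm has at least $j$ units of resource. Two plays hold tickets $1$ and $3$. For $D=1,2,3$, the numbers of honored tickets are $1,1,2$, whereas the arm actually serves $1,2,2$ plays. With tickets $1$ and $2$, the two counts agree for every $D$.*

Example 1 contains the whole idea: tickets never overcount service, and consecutive tickets starting from $1$ count it exactly. Our contributions are:

- We give a counting proof that `OffOptActPrf` is optimal for all nonnegative means, resource distributions and movement costs, including infinite costs (Theorem 1). The sign condition is implicit in the original argument, and we show that it cannot be dropped.
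- We show that the same count covers the prioritized model of Xie et al. (2025), with no condition on the order of plays in the matching.
- For sub-Gaussian rewards with nonnegative means, we derive gap-free and gap-dependent regret bounds for `OnLinActPrf` from a single estimate (Theorem 2).

Chen and Xie state their conclusions in words and defer the formal theorems to a technical report, which was not available to us. We take as their main theorem the optimality result announced in their list of contributions, and our claim of a simpler proof concerns that result. Theorem 2 establishes the sublinear regret that they also announce, but we cannot compare it term by term with the bound in the report.

## Related Work

**Modeling perspective.** The model, the graph and both algorithms are due to Chen and Xie (2022). Xu et al. (2025) added probing. Xie et al. (2025) added priorities and revealed the resource of pulled arms only. Valuing the $j$-th unit of supply by the probability that demand reaches $j$ is much older. It appears in aircraft allocation (Ferguson and Dantzig 1956) and in seat pricing (Littlewood 1972), and our tickets borrow this reading.

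**Algorithmic perspective.** Matching jobs to numbered positions on machines goes back to Horn (1973) and Bruno, Coffman, and Sethi (1974). See Harvey et al. (2006) for convex load costs. The shortest earlier argument that we know for such a reduction has three steps:

1. Compute the increments of the load function and write it as their sum.
2. Show that the increments are monotone.
3. Conclude that moving jobs to the earliest positions does no harm.

Chen and Xie carry out these steps in their Lemmas 1, 4 and 5, and translate between profiles and gap-free matchings in their Lemmas 2 and 3. Xie et al. (2025) follow the same plan and also sort the plays by priority. We replace the three steps by one count, which applies to an arbitrary set of tickets and a fixed amount of resource. We have not seen the reduction proved this way, though so elementary an observation may be folklore.

Our online analysis combines known tools: the method of mixtures (Robbins 1970; Abbasi-Yadkori, Pál, and Szepesvári 2011) and the reverse amortization of Wang and Chen (2017), which subtracts a threshold from each confidence width.

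## System Model & Problem Formulation

### System Model

Write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$, and $x_+=\max\{x,0\}$.

**Arm model.** In slot $t\in[T]$, arm $m\in[M]$ has $D_{t,m}\in[d_{max}]$ units of resource. The vectors $\boldsymbol D_t=(D_{t,m})_m$ are IID, and $\boldsymbol D_t$ is revealed at the end of slot $t$. We write $D_m$ for a generic copy of $D_{t,m}$ and $\boldsymbol P$ for the matrix of probability masses. Each unit that is used yields an observed reward. The rewards of arm $m$ are IID with mean $\mu_m\ge0$, and all rewards are independent of the resources.

**Play model.** An action profile $\boldsymbol a\in[M]^K$ sends play $k$ to arm $a_k$. If it sends $n_m(\boldsymbol a)$ plays to arm $m$, then $\min\{n_m(\boldsymbol a),D_{t,m}\}$ units of that arm are used. Its cost is $C(\boldsymbol a)=\sum_k c_{k,a_k}$, where the $c_{k,m}\in[0,+\infty]$ are known. A profile is *feasible* if its cost is finite. We assume that a feasible profile exists, since otherwise there is nothing to optimize. We discard any arm that has infinite cost for every play.

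### The Decision Problem

The utility of a profile is

$$U(\boldsymbol a,\boldsymbol\mu,\boldsymbol P)=\sum_{m}\mu_m\,\mathbb E\big[\min\{n_m(\boldsymbol a),D_m\}\big]-C(\boldsymbol a).\tag{1}$$

We abbreviate it to $U(\boldsymbol a)$. The offline problem is to find a maximizer $\boldsymbol a^*$ given $\boldsymbol\mu$ and $\boldsymbol P$. In the online problem these parameters are unknown, $\boldsymbol a_t$ is chosen from past observations, and the regret is

$$R_T=\sum_{t=1}^T\mathbb E[r_t],\qquad r_t=U(\boldsymbol a^*)-U(\boldsymbol a_t).$$

## The Offline Optimization Problem

### Bipartite Graph Representation

The graph of Chen and Xie has a node $u_k$ for each play and a node $v_{m,j}$ for each $m\in[M]$ and $j\in[K]$. Its edge weights are

$$W(u_k,v_{m,j})=\mu_m\,\mathbb P[D_m\ge j]-c_{k,m}.\tag{2}$$

We omit edges of weight $-\infty$. Throughout, a *matching* is required to cover every $u_k$, and $W(\mathcal M)$ is its total weight. The profile $\boldsymbol a(\mathcal M)$ sends play $k$ to arm $m$ when $u_k$ is matched to some $v_{m,j}$. This profile is always feasible.

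`OffOptActPrf` computes a maximum-weight matching $\mathcal M^*$, renumbers the matched copies within each arm, and returns the resulting profile. Renumbering moves no play to another arm, so the output is $\boldsymbol a(\mathcal M^*)$.

### Locating the Optimal Action Profile

**Theorem 1** *Suppose $\mu_m\ge0$ for all $m$. For every maximum-weight matching $\mathcal M^*$, the profile $\boldsymbol a(\mathcal M^*)$ is optimal and has utility $W(\mathcal M^*)$. In particular, `OffOptActPrf` returns an optimal action profile.*

**Proof.** Take any matching $\mathcal M$. Let $\boldsymbol a$ be its profile and let $S_m=\{j: v_{m,j}\text{ is matched}\}$, so that $|S_m|=n_m(\boldsymbol a)$. Summing (2) and using linearity of expectation gives

$$W(\mathcal M)=\sum_m\mu_m\,\mathbb E\big|S_m\cap[D_m]\big|-C(\boldsymbol a).$$

For every value of $D_m$,

$$\big|S_m\cap[D_m]\big|\le\min\{n_m(\boldsymbol a),D_m\},\quad\text{with equality if }S_m=[n_m(\boldsymbol a)].\tag{3}$$

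Comparing with (1), we get $W(\mathcal M)\le U(\boldsymbol a(\mathcal M))$. Given any feasible profile $\boldsymbol b$, number the plays at each arm $1,2,\dots$ to obtain a matching $\mathcal M_{\boldsymbol b}$ with equality in (3). Then

$$U(\boldsymbol b)=W(\mathcal M_{\boldsymbol b})\le W(\mathcal M^*)\le U(\boldsymbol a(\mathcal M^*)).$$

Taking $\boldsymbol b=\boldsymbol a^*$ proves both assertions. ∎

Theorem 1 holds however ties are broken, and its proof invokes no other result. The following three remarks are not needed for it.

**Computational complexity.** In a bipartite graph with sides of sizes $r\le s$, the Hungarian method finds a maximum-weight matching covering the smaller side, when one exists, in $O(r^2s)$ arithmetic operations (see Ramshaw and Tarjan 2012). Here $r=K$ and $s=MK$, and the tail probabilities are suffix sums of $\boldsymbol P$. The total is $O(MK^3+Md_{max})$. Apart from the time to read $\boldsymbol P$, this is within the $O(M^3K^3)$ bound that Xu et al. (2025) quote for `OffOptActPrf`.

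**The sign condition.** Chen and Xie use $\mu_m\ge0$ tacitly in their Lemma 4, and the theorem is false without it. Take $K=M=2$, $D_1=D_2=1$, $\boldsymbol\mu=(-1,0)$, $c_{k,1}=0$ and $c_{k,2}=1/3$. Edges into $v_{1,1},v_{1,2},v_{2,1},v_{2,2}$ weigh $-1,0,-1/3,-1/3$ respectively. Every maximum-weight matching therefore puts one play on each arm, for utility $-4/3$. Putting both plays on arm 2 gives $-2/3$.

**Priorities.** In the model of Xie et al. (2025), the reward of play $k$ is multiplied by a priority $\alpha_k>0$, and each arm serves its plays in decreasing order of priority. Use the weights $\alpha_k\mu_m\mathbb P[D_m\ge j]-c_{k,m}$. At most $D_m$ plays on arm $m$ hold a ticket in $[D_m]$, so their total priority is at most that of the plays actually served. Equality holds when tickets $1,2,\dots$ are issued in order of service. With this in place of (3), the same proof shows that every maximum-weight matching gives an optimal profile.

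## The Online Learning Problem

### Parameter Estimation

We now assume that each reward $X$ of arm $m$ is $\sigma$-sub-Gaussian for a known $\sigma>0$. That is, $\mathbb E e^{\theta(X-\mu_m)}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. As usual, we may draw an infinite IID sequence of rewards for each arm in advance and reveal it in order.

Let $N_{t,m}$ be the number of rewards seen from arm $m$ in the first $t$ slots, and let $\widehat\mu^{(t)}_m$ be their average. For $\delta\in(0,1)$, the confidence radius of Chen and Xie is

$$\epsilon(n)=\frac1n\sqrt{2\sigma^2(n+1)\ln\frac{\sqrt{n+1}}{\delta}},\qquad\epsilon(0)=+\infty.$$

Let $\widehat{\boldsymbol P}^{(t)}$ be the empirical resource distribution after $t$ slots. Put $f_m(n)=\mathbb E[\min\{n,D_m\}]$, and let $\widehat f^{(t)}_m(n)$ be the same expectation under $\widehat{\boldsymbol P}^{(t)}$. Define

$$Z_t=\max_{m\in[M],\,n\in[K]}\frac{|\widehat f^{(t)}_m(n)-f_m(n)|}{n},\qquad L=\ln(2eMK).$$

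**Lemma 1** *(i) With probability at least $1-M\delta$, for all $m$ and all $n\ge1$, the average of the first $n$ rewards of arm $m$ is within $\epsilon(n)$ of $\mu_m$.*

*(ii) For every $z>0$, we have $\sum_{t\ge1}\mathbb P[Z_t>z]\le L/(2z^2)$.*

Part (i) concerns only the rewards, and part (ii) concerns only the resources.

**Proof.** (i) Fix an arm, and let $Y_n$ be the sum of its first $n$ centered rewards. For each $\theta$, the process $\exp(\theta Y_n-n\theta^2\sigma^2/2)$ is a supermartingale. Averaging over $\theta\sim N(0,\sigma^{-2})$ gives the supermartingale

$$Q_n=(n+1)^{-1/2}\exp\frac{Y_n^2}{2\sigma^2(n+1)},\qquad Q_0=1.$$

A nonnegative supermartingale starting at $1$ ever reaches $1/\delta$ with probability at most $\delta$ (Ville 1939). The condition $Q_n<1/\delta$ is exactly $|Y_n|/n<\epsilon(n)$. Now take a union bound over the arms.

(ii) An average of $t$ IID variables in $[0,1]$ deviates from its mean by more than $z$ with probability at most $2e^{-2tz^2}$ (Hoeffding 1963). Applying this to the variables $\min\{n,D_{s,m}\}/n$ bounds the sum by

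$$\int_0^\infty\min\{1,2MKe^{-2sz^2}\}\,ds=\frac{L}{2z^2}.\qquad∎$$

### Online Learning Algorithm

In slot $t+1$, `OnLinActPrf` runs `OffOptActPrf` with distribution $\widehat{\boldsymbol P}^{(t)}$ and means

$$\nu_m=\widehat\mu^{(t)}_m+\epsilon(N_{t,m}).$$

Ties are broken by a fixed rule. Infinite indices have their usual meaning: while some arm is unobserved, the algorithm selects a feasible profile that pulls such an arm. Since $D_{t,m}\ge1$, every arm has been observed after $M$ slots.

Let $\Delta_{max}$ be the largest value of $U(\boldsymbol a^*)-U(\boldsymbol a)$ over feasible profiles. Let $\Delta_{min}$ be the smallest positive value, or $+\infty$ if there is none.

**Theorem 2** *Suppose the rewards are $\sigma$-sub-Gaussian with means in $[0,\mu_{max}]$. Put $\ell=\ln(\sqrt{KT}/\delta)$ and*

$$A=128\sigma^2MK\ell+4\mu_{max}^2K^2L,$$

$$B=8\sigma MK\sqrt\ell+\Delta_{max}\big(M+M\delta T+K^2L/2\big).$$

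*Then `OnLinActPrf` satisfies*

$$R_T\le\min\big\{2\sqrt{AT}+B,\ \ 4A/\Delta_{min}+2B\big\}.$$

For $\delta=1/T$ and the other parameters fixed, Theorem 2 gives regret $O(\sqrt{T\ln T})$ with no dependence on $\Delta_{min}$. It also gives regret $O(\ln T)$ on each instance.

**Proof.** We show that for every $\lambda>0$,

$$\sum_{t=1}^T\mathbb E(r_t-\lambda)_+\le A/\lambda+B.\tag{4}$$

The first bound then follows from $r_t\le\lambda+(r_t-\lambda)_+$ with $\lambda=\sqrt{A/T}$. The second follows from $r_t\le2(r_t-\lambda)_+$ with $\lambda=\Delta_{min}/2$, and is trivial if $\Delta_{min}=+\infty$.

*Exceptional slots.* The algorithm always plays a feasible profile, so $r_t\le\Delta_{max}$. The following contribute at most the $\Delta_{max}$ term of $B$ to (4):

- the first $M$ slots;
- all slots, when the event of Lemma 1(i) fails;
- the slots $t+1$ with $Z_t>1/K$, whose expected number is at most $K^2L/2$.

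From now on, condition on reward sequences satisfying Lemma 1(i). This leaves the law of the resources unchanged.

*One slot.* Let $M\le t<T$ and $Z_t\le1/K$, and write $n_m=n_m(\boldsymbol a_{t+1})$. Since $1\le N_{t,m}<KT$,

$$0\le\nu_m-\mu_m\le2\epsilon(N_{t,m})\le4\sigma\sqrt{\ell/N_{t,m}}.$$

In particular $\boldsymbol\nu\ge\boldsymbol\mu\ge0$, so (1) and Theorem 1 give

$$\begin{aligned}U(\boldsymbol a^*,\boldsymbol\mu,\widehat{\boldsymbol P}^{(t)})&\le U(\boldsymbol a^*,\boldsymbol\nu,\widehat{\boldsymbol P}^{(t)})\le U(\boldsymbol a_{t+1},\boldsymbol\nu,\widehat{\boldsymbol P}^{(t)})\\&=U(\boldsymbol a_{t+1},\boldsymbol\mu,\widehat{\boldsymbol P}^{(t)})+\sum_m(\nu_m-\mu_m)\widehat f^{(t)}_m(n_m).\end{aligned}$$

At means $\boldsymbol\mu$, replacing $\widehat{\boldsymbol P}^{(t)}$ by $\boldsymbol P$ changes the utility of a feasible profile by at most $K\mu_{max}Z_t$. For $n\in[K]$ we have $\widehat f^{(t)}_m(n)\le f_m(n)+1\le2f_m(n)$, and both functions vanish at $0$. With $\beta=8\sigma\sqrt\ell$, it follows that

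$$r_{t+1}\le2K\mu_{max}Z_t+\sum_m f_m(n_m)\frac{\beta}{\sqrt{N_{t,m}}}.$$

Put $g(s)=\big(\beta/\sqrt s-\lambda/(2K)\big)_+$. Since $\sum_mf_m(n_m)\le K$,

$$(r_{t+1}-\lambda)_+\le\big(2K\mu_{max}Z_t-\lambda/2\big)_++\sum_mf_m(n_m)\,g(N_{t,m}).\tag{5}$$

*Summing over slots.* Both terms on the right of (5) are nonnegative, so we may sum them over all $M\le t<T$. By Lemma 1(ii), the expected sum of the first term is at most

$$\int_{\lambda/2}^\infty\sum_{t\ge1}\mathbb P[2K\mu_{max}Z_t>y]\,dy\le\frac{4\mu_{max}^2K^2L}{\lambda}.\tag{6}$$

For the second term, $\boldsymbol D_1,\dots,\boldsymbol D_t$ determine $n_m$ and $N_{t,m}$. Given these vectors, the increment $N_{t+1,m}-N_{t,m}$ has mean $f_m(n_m)$. Arm $m$ therefore contributes the expectation of

$$\sum_{t=M}^{T-1}(N_{t+1,m}-N_{t,m})\,g(N_{t,m}).$$

Each integer $i\in(N_{t,m},N_{t+1,m}]$ satisfies $N_{t,m}\ge\max\{1,i-K\}$, and $g$ is nonincreasing. This sum is thus at most

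$$\sum_{i\ge1}g(\max\{1,i-K\})\le K\beta+\int_0^\infty g(s)\,ds=K\beta+\frac{2K\beta^2}{\lambda}.\tag{7}$$

Adding (6), $M$ copies of (7) and the exceptional slots gives (4). ∎

## Conclusion

The weight of any matching in the graph of Chen and Xie is the expected utility of a ticket scheme. Such a scheme never serves more plays than the real system, and it serves equally many when tickets are issued consecutively from $1$. For nonnegative mean rewards, this proves that `OffOptActPrf` is optimal, and the same comparison handles priorities. When the rewards are also sub-Gaussian, standard concentration and one summation turn optimality into regret bounds for `OnLinActPrf`.
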